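# FEEDFORWARD NETS THAT INTERPOLATE AND CLASSIFY THREE POINTS PER PROCESSOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the worst-case capacity of single-hidden-layer nets with $k$ processors. Sontag proved that sigmoidal nets can classify every set of $2k$ points, and conjectured that this is close to optimal for the standard sigmoid. We show that standard sigmoidal nets can classify, and even interpolate exactly, arbitrary data on every set of $3k-o(k)$ points. For interpolation the constant 3 is best possible. We also lower the known upper bound for classification from $6k+3$ to $5k+1$. The new upper bound holds for all activations definable in an o-minimal structure, and in that class it is sharp up to an additive constant.

## 1 Introduction

We study how many hidden processors a feedforward net needs in order to fit $n$ data points, when nothing is assumed about their location or their labels. In *classification* the sign of the output is prescribed at each point. In *interpolation* its value is prescribed.

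The basic results are due to Sontag [9]. A threshold processor accounts for about one point, and a continuous sigmoidal processor for at least two. In particular, $k$ sigmoidal processors can classify any $2k$ points and approximately interpolate at any $2k-1$ points. For the piecewise linear sigmoid, two points per processor is the exact rate. Sontag conjectured ([9], Section 8) that the bound $2k$ is close to optimal also for the standard sigmoid $1/(1+e^{-x})$.

The worst case occurs for points on a line, where a net has $3k+1$ weights. Counting these limits the standard sigmoid to three points per processor in interpolation ([9], Section 10). A later theorem of Sontag [10], which allows two points for each weight, limits it to $6k+3$ points in classification. As far as we know, the two rates have since been confined only to the intervals $[2,3]$ and $[2,6]$.

We prove that the interpolation rate is exactly 3, and that the classification rate lies between 3 and 5. Thus the conjecture fails if it is read as asserting that the rate is 2. The third point per processor does not come from smoothness alone, since the arctangent has rate 2 for both problems.

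The lower bound can be explained as follows. After the data are shrunk towards the origin, it suffices to control the first $n$ derivatives of the net there. Groups of processors with very different gains can be assigned separate blocks of derivatives. Now the tail of the standard sigmoid is a series of exponentials, and differentiating it many times concentrates the series around a term of large index. This index acts as an extra, discrete, parameter of the processor. We use it to reach a position in which almost all of the three continuous weights per processor act independently. The upper bound rests on a different observation: on suitable subsets of a line, a weight that enters linearly is worth only one point.

Sections 2 and 3 fix the terminology, and Section 4 states the results. Two perturbation lemmas come next, followed by the proofs of the upper and lower bounds. We then examine several particular activations, and end with a summary and open problems.

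Some ingredients have clear precedents. Obtaining polynomials from small weights is classical; see [8], and Lemma 5.3 of [9] for the linear case. Madden and Thrampoulidis [7] deduce interpolation from a Jacobian of full rank and a rescaling of the output weights. They treat generic points and lose a factor of about two against the parameter count. (For threshold nets and points in general position, see Baum [1].) Our separation of scales is in the spirit of Viro's patchworking [11]. The upper bound combines the results of Kaplan, Onshuus and Usvyatsov [4] on indiscernible sequences, which by themselves give two sign changes per parameter, with a determinant argument of the kind used in total positivity [5].

## 2 Dichotomies and Interpolation

We use the measures introduced in [9]. Let $\mathcal F$ be a class of functions $\mathbb R^N\to\mathbb R$. A finite set $S$ is *shattered* by $\mathcal F$ if, for each partition $S=S_+\cup S_-$, some $f\in\mathcal F$ is positive on $S_+$ and negative on $S_-$. We write

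- $\underline\mu(\mathcal F)$ for the largest $n$ such that every $n$-point set is shattered;
- $\underline\lambda(\mathcal F)$ for the largest $n$ such that, for all distinct $u_1,\dots,u_n$, the vectors $(f(u_1),\dots,f(u_n))$, $f\in\mathcal F$, are dense in $\mathbb R^n$;
- $\underline\lambda^e(\mathcal F)$ for the largest $n$ such that these vectors always fill all of $\mathbb R^n$.

The last quantity is the version of $\underline\lambda$ for *exact* interpolation. Clearly
$$\underline\lambda^e(\mathcal F)\le\underline\lambda(\mathcal F)\le\underline\mu(\mathcal F).\tag{1}$$

## 3 Nets

**Definition 3.1** Given $\theta:\mathbb R\to\mathbb R$, a *$(k,\theta)$-net* is a function
$$f(u)=w_0+\sum_{i=1}^k w_i\,\theta(v_i\cdot u+t_i),$$
where $w_i,t_i\in\mathbb R$ and $v_i\in\mathbb R^N$. A net *with direct connections* may contain an additional term $v_0\cdot u$. □

The measures of the class of $(k,\theta)$-nets are denoted $\underline\mu(k,\theta)$, $\underline\lambda(k,\theta)$ and $\underline\lambda^e(k,\theta)$. We write $\underline\mu^d(k,\theta)$ when direct connections are allowed. These numbers do not depend on $N$, because a net restricts to a net on any line, and any finite set projects injectively to some line ([9], Lemma 5.1). We therefore take $N=1$.

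As in [9], a *sigmoid* is a function that has distinct finite limits at $\pm\infty$ and a nonzero derivative at some point. The *standard sigmoid* is $\sigma(x)=1/(1+e^{-x})$. It gives the same nets as $\tanh$.

Our lower bound uses only the following property.

**Definition 3.2** The function $\theta$ has *property (E)* if there are real numbers $x_*$, $b_*$, $\beta>0$ and nonzero real numbers $b_0,b_1,\dots$ such that
$$\theta(x)=b_*+\sum_{j\ge0}b_je^{(j+\beta)x}\quad\text{for }x<x_*,\qquad \lim_{j\to\infty}\frac{b_{j-1}b_{j+1}}{b_j^2}=1 .$$
In that case the sign of $b_{j+1}/b_j$ is eventually constant, and we denote it by $\kappa\in\{1,-1\}$. □

The standard sigmoid has property (E), with $x_*=b_*=0$, $\beta=1$ and $b_j=(-1)^j$.

Our upper bound uses a different property. An expansion of the ordered field of reals is *o-minimal* if every subset of the line that is first-order definable in it, with parameters, is a finite union of points and intervals [3]. We call $\theta$ *definable* if it is definable in some such structure. Semialgebraic functions are definable, and so is $\sigma$, by Wilkie's theorem that the real field with exponentiation is o-minimal [12].

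**Remark 3.3** For definable $\theta$ one has $\underline\lambda(k,\theta)\le 3k+1$. Indeed, the value vectors at $n$ given points form the image of $\mathbb R^{3k+1}$ under a definable map. This image and its closure have dimension at most $3k+1$ ([3], Chapter 4). □

## 4 Statement of Results

The main result should be compared with the bounds $\underline\mu(k,\sigma)\ge2k$ and $\underline\lambda(k,\sigma)\ge 2k-1$ in Theorems 1 and 4 of [9], and with the bound $\underline\mu(k,\sigma)\le 6k+3$ from [10].

**Theorem 1** *For the standard sigmoid, as $k\to\infty$,*
$$3k-o(k)\ \le\ \underline\lambda^e(k,\sigma)\ \le\ \underline\lambda(k,\sigma)\ \le\ 3k+1,$$
$$3k-o(k)\ \le\ \underline\mu(k,\sigma)\ \le\ 5k+1 .$$

So $(\frac13+o(1))n$ standard sigmoidal processors suffice to interpolate any $n$ values at any $n$ points, and that many are needed. In view of (1) and Remark 3.3, Theorem 1 follows from the next two statements.

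**Theorem 2** *If $\theta$ has property (E), then $\underline\lambda^e(k,\theta)\ge 3k-o(k)$.*

**Theorem 3** *If $\theta$ is definable, then for every $k\ge1$,*
$$\underline\mu(k,\theta)\le5k+1,\qquad \underline\mu^d(k,\theta)\le 5k+2 .$$
*There is a semialgebraic sigmoid $\theta_*$ with $\underline\mu(k,\theta_*)\ge 5k-4$ for every $k\geq1$.*

The upper bounds are proved in Section 6 and Theorem 2 in Section 7. The function $\theta_*$ appears in Section 8.

## 5 Some Basic Lemmas

The maps in this section and in Section 7 are holomorphic on open subsets of some $\mathbb C^d$, and they take real values at real points. A *regular zero* of such a map is a real point at which the map vanishes and its differential is onto.

Two facts will be used without further comment. A regular zero remains one if we apply an invertible real linear map to the target, or delete some coordinates of the target. And if $p$ is a regular zero of $F\circ\Phi$, then $\Phi(p)$ is a regular zero of $F$.

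**Lemma 5.1** Let $p_0$ be a regular zero of $F$, and let $F_\nu\to F$ uniformly on a complex neighborhood of $p_0$. Then for all large $\nu$ the map $F_\nu$ has a regular zero $p_\nu$, with $p_\nu\to p_0$.

*Proof.* By Cauchy's estimates, the differentials also converge uniformly near $p_0$. Let $B$ be a real right inverse of $dF(p_0)$. On a small enough closed real ball about $0$, and for all large $\nu$, the map
$$z\mapsto z-F_\nu(p_0+Bz)$$
has a differential of norm at most $1/2$. Since $F_\nu(p_0)\to0$, it is eventually a contraction of the ball into itself. Its fixed point satisfies $|z_\nu|\le2|F_\nu(p_0)|$. At $p_\nu=p_0+Bz_\nu$ we have $F_\nu(p_\nu)=0$, and $dF_\nu(p_\nu)B$ is invertible. ∎

The next lemma lets two groups of parameters work on separate sets of coordinates.

**Lemma 5.2** Let $F(p)$ and $G(q)$ be maps with coordinates indexed by a finite disjoint union $I\cup I'$. Assume that each of $(F_i)_{i\in I}$ and $(G_i)_{i\in I'}$ has a regular zero. Let $\alpha_i$ be real numbers, negative on $I$ and positive on $I'$. Then for all large $R$ the map
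$$(p,q)\mapsto\big(F_i(p)+R^{\alpha_i}G_i(q)\big)_{i\in I\cup I'}$$
has a regular zero.

*Proof.* Divide each coordinate $i\in I'$ by $R^{\alpha_i}$. As $R\to\infty$, the result converges locally uniformly to $\big((F_i(p))_{i\in I},(G_i(q))_{i\in I'}\big)$, which has a regular zero. Apply Lemma 5.1. ∎

## 6 Upper Bounds

We prove a statement that counts linear and nonlinear parameters separately.

**Proposition 6.1** Let $\varphi_1,\dots,\varphi_a:\mathbb R\times\mathbb R^b\to\mathbb R$ be definable in one o-minimal expansion of the real field. Let $\mathcal F$ consist of the functions
$$f(x)=w_0+\sum_{i=1}^a w_i\varphi_i(x,u),\qquad w\in\mathbb R^{a+1},\ u\in\mathbb R^b .$$
Then $\underline\mu(\mathcal F)\le a+2b+1$.

The upper bounds in Theorem 3 follow by taking $b=2k$, with $a=k$ or $a=k+1$.

We recall some terms from model theory. A sequence in a structure is *indiscernible over* a set $A$ if any two increasing finite subsequences of equal length satisfy the same formulas with parameters in $A$. Several sequences are *mutually indiscernible over* $A$ if each is indiscernible over the union of $A$ and the others. When $A$ is not mentioned, it is empty. We need the following known fact.

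**Result.** In a model of an o-minimal theory, let finitely many infinite, mutually indiscernible sequences be given, and let $u$ be a tuple of $b$ elements. Then one can discard at most $b$ of the sequences so that the rest are mutually indiscernible over $u$.

Indeed, o-minimal theories are dp-minimal ([2], Corollary 4.2). In a dp-minimal theory, if finitely many sequences are mutually indiscernible over $A$ and $c$ is one element, then all but at most one of them are mutually indiscernible over $A\cup\{c\}$ ([4], Lemma 4.1). One applies this to the coordinates of $u$ in turn.

*Proof of Proposition 6.1.* Suppose that every $n$-point set is shattered. We add constants to the language for the parameters that define the $\varphi_i$. The assertion that every increasing $n$-tuple receives alternating signs from some $f\in\mathcal F$ is then a first-order sentence. It therefore holds in a sufficiently saturated elementary extension $\mathcal R$ of our structure.

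The ordered field $\mathcal R$ is again o-minimal [6]. By Ramsey's theorem and compactness, it contains a strictly increasing indiscernible sequence $(x_q)_{q\in\mathbb Q}$. Choose $w,u$ in $\mathcal R$ so that the corresponding $f$ alternates in sign at $x_1,\dots,x_n$. We may assume that $f(x_q)\neq0$ for all $q$. To arrange this, subtract from $w_0$ a positive element that is less than $\min_{1\le i\le n}|f(x_i)|$ and differs from the countably many values $f(x_q)$.

By o-minimality, $\{q: f(x_q)>0\}$ is a finite union of convex subsets of $\mathbb Q$. Hence there is a finite set $Z\subset\mathbb R$ such that the sign of $f(x_q)$ is constant as $q$ runs through the rationals in any one component of $\mathbb R\setminus Z$. Surround the points $z\in Z$ by pairwise disjoint open intervals $U_z$. The sign changes at most twice within each $U_z$, and these changes number at least $n-1$ in total.

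The sequences $(x_q)_{q\in U_z\cap\mathbb Q}$ are disjoint segments of one indiscernible sequence, so they are mutually indiscernible. Discard at most $b$ of them so that the rest are mutually indiscernible over $u$. The retained intervals contain $m\ge n-1-2b$ sign changes. Thus there are rationals
$$p_1<q_1\le p_2<q_2\le\dots\le p_m<q_m$$
such that, for each $i$, the numbers $p_i,q_i$ lie in the same retained interval and $f(x_{p_i})f(x_{q_i})<0$.

Define vectors in $\mathcal R^{a+1}$ by
$$V_q=(1,\varphi_1(x_q,u),\dots,\varphi_a(x_q,u)),\qquad Y_i=|f(x_{q_i})|\,V_{p_i}+|f(x_{p_i})|\,V_{q_i}.$$
Since $w\cdot V_q=f(x_q)$, we have $w\cdot Y_i=0$ for every $i$. We show by induction on $j$ that $Y_1,\dots,Y_j$ are linearly independent.

Assume this for $j-1$. Because $w\cdot V_{q_j}\ne0$, the vectors $Y_1,\dots,Y_{j-1},V_{q_j}$ are independent. Let $\Delta$ be a $j\times j$ minor that is nonzero on them, and consider the quantities
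$$\Delta(V_{r_1},\dots,V_{r_j}),\qquad r_i\in\{p_i,q_i\}.\tag{2}$$
By multilinearity, at least one of them is nonzero. Those with a repeated index vanish. In all the others $r_1<\dots<r_j$, and the retained interval containing $r_i$ depends only on $i$. By mutual indiscernibility over $u$, these others all have the same sign. Now $\Delta(Y_1,\dots,Y_j)$ is a combination of the quantities (2) with positive coefficients, so it is nonzero. This completes the induction.

The hyperplane $w^\perp$ has dimension $a$. Therefore $m\le a$, and $n\le a+2b+1$. ∎

## 7 Lower Bounds

Throughout this section $\theta$ has property (E). Its series defines a holomorphic function on the half-plane $\operatorname{Re}x<x_*$. For $p=(W_i,v_i,t_i)_{i=1}^k$ with all $\operatorname{Re}t_i<x_*$, and for a finite set $I$ of nonnegative integers, put
$$f_p(x)=\sum_{i=1}^kW_i\,\theta(v_ix+t_i),\qquad T_I(p)=\big(f_p^{(m)}(0)\big)_{m\in I}.$$
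We say that $k$ processors *control* $I$ if $T_I$ has a regular zero. Most of the work lies in the following statement.

**Proposition 7.1** Let $h$ be a positive integer, and put
$$n=36h^3-h,\qquad g=12h^3+9h^2+h .\tag{3}$$
For every sufficiently large $M$, $g$ processors control $\{M,M+1,\dots,M+n-1\}$.

We first find a regular zero of an elementary moment map. We then transfer it to sums with Gaussian weights, and from these to nets. The integers $h,n,g$ stay fixed during these steps.

### 7.1 A Moment Problem

Let $D$ be a finite set of integer pairs $(l,r)$ with $r\ge0$. The pairs with a given $l$ form a *row* of $D$. For fixed real numbers $\delta_1,\dots,\delta_k$, define a map $\Psi$ of the $3k$ variables $w_i,s_i,\xi_i$ by
$$\Psi_{l,r}(w,s,\xi)=\sum_{i=1}^k w_i\,e^{ls_i}(\xi_i+l\delta_i)^r,\qquad (l,r)\in D,\tag{4}$$
with the convention $0^0=1$. Call $D$ *$k$-solvable* if $\Psi$ has a regular zero for some choice of the constants $\delta_i$. Subsets of $k$-solvable sets are $k$-solvable.

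**Lemma 7.2** For all integers $l_0$ and $d\ge1$, the set $\{l_0,l_0+1,l_0+2\}\times\{0,\dots,d-1\}$ is $(d+2)$-solvable.

*Proof.* Index the terms by $i=0,\dots,d$ and one more symbol $*$. Take
$$\delta_i=i,\qquad w_i=(-1)^i\binom di,\qquad s_i=0,\qquad \xi_i=(1-l_0)\,i,$$
together with $\delta_*=w_*=\xi_*=0$ and $s_*=1$. Write $\rho_l=l-l_0+1\in\{1,2,3\}$. Then $\xi_i+l\delta_i=\rho_l\, i$, so for $r<d$,
$$\Psi_{l,r}=\rho_l^{\,r}\sum_{i=0}^d(-1)^i\binom di i^r=0 .$$

For a tangent vector $(\dot w,\dot s,\dot\xi)$ and $0\le r<d$, put
$$A_r=\sum_{i=0}^d\dot w_i\,i^r,\qquad B_r=\sum_{i=0}^dw_i\dot s_i\,i^r,\qquad C_r=\sum_{i=0}^dw_i\dot\xi_i\,i^r .$$
The nodes $0,\dots,d$ are distinct and $w_0,\dots,w_d$ are nonzero. By Vandermonde's determinant, all the $A_r,B_r,C_r$ and $\dot w_*$ can be prescribed independently. The differential of $\Psi$ is
$$\dot\Psi_{l,0}=A_0+lB_0+e^l\dot w_*,\qquad \dot\Psi_{l,r}=\rho_l^{\,r}\Big(A_r+lB_r+\frac r{\rho_l}\,C_{r-1}\Big)\quad(1\le r<d).$$
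Both $e^l$ and $1/\rho_l$ are strictly convex in $l$. So each of the triples $\{1,l,e^l\}$ and $\{1,l,1/\rho_l\}$ is linearly independent on the three values of $l$, and the differential is onto. ∎

Now put $L=3h$ and
$$D_L=\{(l,r):\ |l|<L,\ \ 0\le r<L^2-l^2\}.$$
This set has $\sum_{|l|<L}(L^2-l^2)=(4L^3-L)/3=n$ elements.

**Lemma 7.3** The set $D_L$ is $g$-solvable.

*Proof.* Suppose first that $D$ is $k$-solvable and lies in the rows $l<l_0$, while $D'$ is $k'$-solvable and lies in the rows $l\ge l_0$. Consider (4) on $D\cup D'$ with both groups of terms. In the second group, replace $(w_i,s_i)$ by $(R^{1/2-l_0}w_i,\ s_i+\log R)$. This multiplies the contribution of that group to coordinate $(l,r)$ by $R^{\,l-l_0+1/2}$. By Lemma 5.2, $D\cup D'$ is $(k+k')$-solvable.

Split the integers $-L\le l<L$ into the triples
$$\{3j,\,3j+1,\,3j+2\}\quad\text{and}\quad\{-3j-3,\,-3j-2,\,-3j-1\},\qquad 0\le j<h .$$
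In either triple with index $j$, the rows of $D_L$ have length at most $9h^2-9j^2$. Apply Lemma 7.2 to each triple, and join the triples in increasing order of $l$. The number of terms used is
$$2\sum_{j=0}^{h-1}(9h^2-9j^2+2)=12h^3+9h^2+h=g .\qquad ∎$$

### 7.2 Sums With Gaussian Weights

Let $\kappa$ be the sign from Definition 3.2. For fixed positive numbers $\omega_1,\dots,\omega_g$ and a polynomial $P$, define the entire function
$$\Gamma_P(w,s,\xi)=\sum_{i=1}^g w_i\sum_{l\in\mathbb Z}\kappa^l\,e^{-\omega_i^2l^2/2}\,e^{ls_i}\,P(\xi_i+l\omega_i).\tag{5}$$
Let $\Gamma$ be the map whose $n$ coordinates are the $\Gamma_P$ for $P=1,y,\dots,y^{n-1}$. Since $\Gamma_P$ is linear in $P$, any other basis of the real polynomials of degree less than $n$ gives the same regular zeros.

**Lemma 7.4** For suitable $\omega_1,\dots,\omega_g>0$, the map $\Gamma$ has a regular zero.

*Proof.* Take $\delta_1,\dots,\delta_g$ from Lemma 7.3. For small $\varepsilon>0$ put
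$$\Omega=\sqrt{2\log(1/\varepsilon)},\qquad \omega_i=\Omega(1+\varepsilon\delta_i),\qquad \varepsilon_i=e^{-\omega_i^2/2}=\varepsilon^{(1+\varepsilon\delta_i)^2}.$$
As $\varepsilon\to0$ we have $\varepsilon_i/\varepsilon\to1$, because $\varepsilon\log\varepsilon\to0$.

Consider Hermite interpolation at the integers $|j|<L$, with multiplicity $L^2-j^2$ at $j$. The multiplicities add up to $n$. So the polynomials of degree less than $n$ have a basis $P_{l,r}$, $(l,r)\in D_L$, such that for $|j|<L$ and $y\to0$,
$$P_{l,r}(j+y)=\begin{cases}y^r+O(y^{L^2-j^2})&\text{if }j=l,\\ O(y^{L^2-j^2})&\text{if }j\ne l.\end{cases}\tag{6}$$
This basis does not depend on $\varepsilon$. Evaluate (5) for the polynomial $P_{l,r}(y/\Omega)$ at the point $(w,s,\Omega\varepsilon\xi)$. The result is
$$G_{l,r}=\sum_{i=1}^g w_i\sum_{j\in\mathbb Z}\kappa^j\,\varepsilon_i^{\,j^2}e^{js_i}\,P_{l,r}\big(j+\varepsilon(\xi_i+j\delta_i)\big).$$

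Let $(w,s,\xi)$ range over a bounded complex set. The terms with $|j|\ge L$ are bounded by $C^{|j|}\varepsilon_i^{\,j^2}$, with $C$ independent of $\varepsilon$, so their sum is $O(\varepsilon^{L^2})$. For $|j|<L$, the remainder in (6) contributes $O(\varepsilon^{j^2}\varepsilon^{L^2-j^2})=O(\varepsilon^{L^2})$. Hence
$$G_{l,r}=\kappa^l\varepsilon^r\sum_{i=1}^g w_i\,\varepsilon_i^{\,l^2}e^{ls_i}(\xi_i+l\delta_i)^r+O(\varepsilon^{L^2}).$$
On $D_L$ we have $l^2+r\le L^2-1$. It follows that
$$\kappa^{-l}\varepsilon^{-l^2-r}\,G_{l,r}\longrightarrow\Psi_{l,r}\qquad(\varepsilon\to0),$$
uniformly on bounded complex sets. By Lemmas 7.3 and 5.1, the map $(G_{l,r})_{(l,r)\in D_L}$ has a regular zero for small $\varepsilon$. Fix one such $\varepsilon$. For the corresponding $\omega_i$, the map $\Gamma$ has a regular zero. ∎

### 7.3 High Derivatives of One Processor

We show next, by Laplace's method, that each of the $g$ summands in (5) can be obtained from a single processor. Write $\partial=d/dx$.

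**Lemma 7.5** Fix $\omega>0$ and a bounded open set $U\subset\mathbb C^3$. For every large integer $M$ there is a holomorphic map $(w,s,\xi)\mapsto(W,v,t)$ on $U$, real at real points and with $\operatorname{Re}t<x_*$, such that for each fixed $m\ge0$,
$$\partial^M(\partial-\sqrt M)^m\big[W\theta(vx+t)\big]\Big|_{x=0}\ \longrightarrow\ w\sum_{l\in\mathbb Z}\kappa^le^{-\omega^2l^2/2}e^{ls}(\xi+l\omega)^m\tag{7}$$
uniformly on $U$ as $M\to\infty$.

*Proof.* Let $a_j=\log|b_j|$. By (E), the second differences $a_{j+1}-2a_j+a_{j-1}$ tend to zero. Therefore $a_{j+1}-a_j=o(j)$ and $a_j=o(j^2)$. Convergence of the series also gives $a_j\le C(j+1)$ for some $C>0$.

Put $J=\lfloor\sqrt M/\omega\rfloor$ and $K=J+\beta$, so that $M/K^2\to\omega^2$. Define
$$v=\frac{\sqrt M+\xi}{K},\qquad t=s-\frac MK-(a_{J+1}-a_J),\qquad W=\frac{w}{b_J\,e^{Kt}\,(\sqrt M+\xi)^M}.$$
Uniformly on $U$, we have $v\to\omega$ and $t=-\omega^2J+o(J)$. Thus for large $M$ the map is well defined and $\operatorname{Re}t<x_*$.

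Differentiate the series for $\theta$ term by term, and write its index as $j=J+l$. Note that
$$v(j+\beta)=(\sqrt M+\xi)(1+l/K)=\sqrt M+\xi+lv .$$
The left side of (7) therefore equals
$$w\sum_{l\ge-J}c_{M,l}\,e^{ls}(\xi+lv)^m,\tag{8}$$
where
$$c_{M,l}=\operatorname{sign}\Big(\frac{b_{J+l}}{b_J}\Big)\exp\Big(E_{J,l}+M\Big[\log\Big(1+\frac lK\Big)-\frac lK\Big]\Big),$$
$$E_{J,l}=a_{J+l}-a_J-l(a_{J+1}-a_J).$$

We estimate $E_{J,l}$ in two ranges. If $|l|\le J/2$, it is a combination of second differences with indices at least $J/2$, whose coefficients are nonnegative and add up to $l(l-1)/2$. So $|E_{J,l}|\le o(1)\,l^2$, uniformly in this range. If $|l|>J/2$, then
$$E_{J,l}\le C(J+|l|+1)+|a_J|+|l|\,|a_{J+1}-a_J|\le o(J)\,|l|,$$
again uniformly in $l$.

The first estimate shows that $c_{M,l}\to\kappa^le^{-\omega^2l^2/2}$ for each fixed $l$. So each term of (8) converges, uniformly on $U$, to the corresponding term on the right of (7).

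It remains to bound the tails. For $y>-1$ one has $\log(1+y)-y\le-\frac14\min(y^2,|y|)$. Together with the two estimates for $E_{J,l}$, this gives
$$|c_{M,l}|\le\exp\Big(-\frac{\omega^2}{5}\,|l|\min(|l|,J)\Big)$$
for all large $M$ and all $l\ge-J$. Choose $B>0$ with $|w\,e^{ls}(\xi+lv)^m|\le Be^{B|l|}$ on $U$, for all $l$ and all large $M$. Once both $J$ and $|l|$ exceed $5(B+1)/\omega^2$, the $l$th term of (8) has modulus at most $Be^{-|l|}$. Dominated convergence now proves (7). ∎

*Proof of Proposition 7.1.* Fix $\omega_1,\dots,\omega_g$ and a regular zero of $\Gamma$, as in Lemma 7.4. Apply Lemma 7.5 to each $\omega_i$, on a bounded neighborhood of the corresponding triple $(w_i,s_i,\xi_i)$. This gives substitutions $p=\Phi_M(w,s,\xi)$ for which the maps
$$(w,s,\xi)\mapsto\big(\partial^M(\partial-\sqrt M)^mf_p(0)\big)_{0\le m<n}$$
converge to $\Gamma$ uniformly on a complex neighborhood of that zero. By Lemma 5.1, they have regular zeros for all large $M$. Each of them is obtained from $T_{\{M,\dots,M+n-1\}}\circ\Phi_M$ by a real triangular matrix with unit diagonal. Hence $T_{\{M,\dots,M+n-1\}}$ has a regular zero. ∎

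### 7.4 From Derivatives to Points

**Lemma 7.6** There are integers $\nu(k)\ge3k-o(k)$ such that $k$ processors control $\{0,\dots,\nu(k)-1\}$.

*Proof.* Suppose that $k_1$ processors control $\{0,\dots,M-1\}$ and that $k_2$ processors control $\{M,\dots,M'-1\}$. In the second group, replace $(W_i,v_i)$ by $(R^{1/2-M}W_i,\ Rv_i)$. This multiplies the $m$th derivative of that group at $0$ by $R^{\,m-M+1/2}$. By Lemma 5.2, $k_1+k_2$ processors control $\{0,\dots,M'-1\}$.

One processor controls any singleton $\{m\}$. Take $W=0$, $v=1$ and any $t<x_*$ with $\theta^{(m)}(t)\ne0$. Such a $t$ exists because $\theta$ is not a polynomial on $(-\infty,x_*)$.

Let $\nu(k)$ be the largest $\nu$ such that $k$ processors control $\{0,\dots,\nu-1\}$. It is at most $3k$, the number of variables. Fix $h$, and choose $M_0$ so that Proposition 7.1 applies to all $M\ge M_0$. For $k\ge M_0$, join $M_0$ singletons, then $\lfloor(k-M_0)/g\rfloor$ blocks of length $n$, and then one singleton for each remaining processor. This shows that
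$$\liminf_{k\to\infty}\frac{\nu(k)}k\ \ge\ \frac ng=\frac{36h^3-h}{12h^3+9h^2+h}.$$
The right side tends to 3 as $h\to\infty$. ∎

*Proof of Theorem 2.* Put $\nu=\nu(k)$, and let $p_0$ be a regular zero of $T=T_{\{0,\dots,\nu-1\}}$. Let $x_0,\dots,x_{\nu-1}$ be any distinct real numbers.

There is an $r>0$ such that $f_p(z)$ is holomorphic and bounded for $|z|<2r$ and $p$ in a complex neighborhood of $p_0$. For small $\varepsilon>0$, consider the normalized divided differences
$$F_{\varepsilon,m}(p)=m!\,f_p[\varepsilon x_0,\dots,\varepsilon x_m]=\frac{m!}{2\pi i}\oint_{|z|=r}\frac{f_p(z)\,dz}{(z-\varepsilon x_0)\cdots(z-\varepsilon x_m)},\qquad 0\le m<\nu .$$
As $\varepsilon\to0$, the map $F_\varepsilon$ converges to $T$ uniformly on that neighborhood. By Lemma 5.1, we can fix $\varepsilon>0$ so that $F_\varepsilon$ has a regular zero.

Divided differences at distinct nodes are related to function values by an invertible linear map. So
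$$p\mapsto\big(f_p(\varepsilon x_0),\dots,f_p(\varepsilon x_{\nu-1})\big)$$
has a regular zero too, and its values at real $p$ cover a neighborhood of $0$ in $\mathbb R^\nu$. For real $p$, every real multiple of $x\mapsto f_p(\varepsilon x)$ is a $(k,\theta)$-net. Hence $(k,\theta)$-nets attain every vector of $\mathbb R^\nu$ at $x_0,\dots,x_{\nu-1}$. ∎

**Remark 7.7** The same regular zero shows that every polynomial $P$ of degree less than $\nu=\nu(k)$ is a limit of $(k,\theta)$-nets, uniformly on bounded intervals. Indeed, Lemma 5.1 provides $p_\varepsilon\to p_0$ with
$$f_{p_\varepsilon}^{(m)}(0)=\varepsilon^{\nu-m-1/2}P^{(m)}(0),\qquad 0\le m<\nu.$$
Taylor's formula then gives $\varepsilon^{1/2-\nu}f_{p_\varepsilon}(\varepsilon x)=P(x)+O(\varepsilon^{1/2})$. □

## 8 Some Particular Activation Functions

The softplus function $\log(1+e^x)$ has property (E), with $b_j=(-1)^j/(j+1)$. So does the Gompertz sigmoid $\exp(-e^x)$, with $b_j=(-1)^{j+1}/(j+1)!$. So do the powers $\sigma^\alpha$, $\alpha>0$, with $\beta=\alpha$ and $b_j=\binom{-\alpha}{j}$. All of these are definable in the real field with exponentiation, so Theorem 1 holds for each of them.

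Property (E) cannot be replaced by the requirement that $\theta$ be an increasing analytic sigmoid. The derivative of a nonconstant $(k,\arctan)$-net is a rational function whose numerator has degree at most $2k-2$. By Rolle's theorem the net has at most $2k-1$ zeros. With Theorem 1 of [9], this gives $\underline\mu(k,\arctan)=2k$.

Finally we prove the last assertion of Theorem 3. Let $\mathcal H(x)$ equal $1$ for $x>0$ and $0$ otherwise, and put
$$\theta_*(x)=\mathcal H(x)+\frac1x+\frac1{x-1}\quad(x\ne0,1),\qquad\theta_*(0)=\theta_*(1)=0 .$$
This function is semialgebraic. Although unbounded, it is a sigmoid in the sense of Section 3.

**Lemma 8.1** $\underline\mu(k,\theta_*)\ge5k-4$.

*Proof.* The case $k=1$ is trivial, so let $m=k-1\ge1$. For $y<y'$, a single processor computes
$$\psi_{y,y'}(x)=\theta_*\Big(\frac{x-y}{y'-y}\Big)=\mathcal H(x-y)+(y'-y)\Big(\frac1{x-y}+\frac1{x-y'}\Big),\qquad x\neq y,y' .$$
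Let signs be prescribed on a set $S$ of $5m+1$ real numbers. Let $A$ consist of the $m$ smallest, and let $B=S\setminus A$. After reversing all signs if necessary, at most $2m$ points of $B$ are labeled negative. Choose a set
$$Y=\{y_1<y_1'<\dots<y_m<y_m'\}\subset B$$
that contains them.

The matrix $\big(\psi_{y_i,y_i'}(x)\big)_{x\in A,\,i\le m}$ is nonsingular. To see this, note that the Heaviside terms vanish on $A$. The determinant thus expands as a positive combination of Cauchy determinants $\det\big(1/(x-z_i)\big)$ with $\max A<z_1<\dots<z_m$, and these are nonzero and all of one sign. So some combination $\sum_iw_i\psi_{y_i,y_i'}$ has the prescribed signs on $A$. After a small perturbation, every $w_i$ is nonzero.

Choose $c$ strictly between $A$ and $B$, and add the processor $W\theta_*(\gamma(x-c))$. As $\gamma\to+\infty$, it tends to $0$ on $A$ and to $W$ on $B$. Taking first $W$ and then $\gamma$ large, we obtain a net with the prescribed signs on $S\setminus Y$.

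Now move each of the parameters $y_i,y_i'$ by $\eta$ or $-\eta$, and let $\eta\downarrow0$. The signs on $S\setminus Y$ are preserved for small $\eta$. At each point of $Y$, exactly one summand is unbounded, and its sign is set by the direction in which the corresponding parameter was moved. These directions can be chosen independently, so all the prescribed signs are attained. ∎

## 9 Conclusions and Remarks

As in [9], put $\underline\mu(\theta)=\liminf_k\underline\mu(k,\theta)/k$, and define $\underline\lambda(\theta)$ in the same way. For the standard sigmoid we have shown, in every input dimension, that
$$\underline\lambda(\sigma)=3,\qquad 3\le\underline\mu(\sigma)\le5 .$$
Both rates equal 1 for threshold nets without direct connections [9], and both equal 2 for the arctangent.

Together with the lower bounds of [9], the results also determine the extreme rates among definable activations. Continuous definable sigmoids satisfy $2\le\underline\lambda(\theta)\le3$, and the two ends are attained by the piecewise linear sigmoid and by $\sigma$. Definable sigmoids satisfy $2\le\underline\mu(\theta)\le5$, and the two ends are attained by the piecewise linear sigmoid and by $\theta_*$.

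We have not determined $\underline\mu(\sigma)$. By Lemma 8.1, an upper bound below 5 must use more about $\sigma$ than that it is a definable sigmoid. A lower bound above 3 cannot come from interpolation.

The proof of Theorem 2 passes through several limits, and it gives no explicit estimate for the term $o(k)$ or for the size of the weights. We do not know whether $\underline\lambda(k,\sigma)=3k-O(1)$.
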